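# Limits of linear EM-type implementations for mixed effects models with structured covariance

Claude

*Autonomous unpublished manuscript*

**Summary.** The EM algorithm for a mixed effects model can be accelerated by treating a square root of the covariance matrix $T$ of the $q$ random effects as a set of regression coefficients. We ask how far this device extends when $T$ is confined to a linear space. Holding the fixed effects and the residual variance fixed, we study all Gaussian augmentations whose loadings and latent precision matrix range over affine spaces. In a balanced orthogonal design with $T$ proportional to the identity, every such scheme is locally slower than parameter-expanded EM for an unstructured $T$. The factor is at least $q/2$ under equal variances, and at least $\{1/4-o(1)\}\sqrt q$ under almost every pattern of zeros. A monotone ridge regression algorithm, available for every linear structure, attains these orders when the coefficient of determination is at most $2/3$. We also prove that a fixed 'one-stage' scheme, the kind used by Meng and van Dyk, needs exponentially many parameters to reach all equal-variance matrices of condition number at most 3. In contrast, a fixed two-stage scheme with $O(q^4)$ parameters and closed form steps reaches every positive definite matrix of any given linear structure.

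*Keywords*: Data augmentation; Lovász number; Parameter expansion; Patterned covariance matrix; Random effects models; Rate of convergence

## 1. Introduction

Treating random effects as missing data (Dempster *et al.*, 1977; Laird and Ware, 1982) gives a stable way of fitting mixed effects models, but a slow one when the effects are small. Meng and van Dyk (1998) obtained large gains by writing their covariance matrix as $T=LL^{\mathrm T}$ and estimating $L$ by least squares at each M-step; Foulley and Quaas (1995) had treated a special case. The parameter-expanded algorithm PX-EM (Liu *et al.*, 1998; van Dyk, 2000) updates both $L$ and a latent covariance matrix. In their section 2.3, Meng and van Dyk observed that the construction can be adapted to structure in $T$, and they treated block diagonal matrices.

Other linear structures, such as prescribed zeros, equal variances and Toeplitz form, have mostly been handled differently. Scoring (Anderson, 1973) need not preserve positive definiteness. The M-step can be replaced by a scoring step (Jennrich and Schluchter, 1986) or, for zeros, by an inner iteration (Chaudhuri *et al.*, 2007; Chafaï and Concordet, 2009). Rubin and Szatrowski (1982) kept an explicit M-step by embedding $T$ in a larger pattern with explicit estimates, but the usual circulant embedding misses some Toeplitz matrices (Dembo *et al.*, 1989). It is natural to ask whether a better augmentation would give these structures an algorithm as simple and fast as those for unstructured $T$.

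Briefly, simplicity can always be kept, but speed cannot. If $L$ moves along a line $L+t\Delta$, then $LL^{\mathrm T}$ acquires the term $t^2\Delta\Delta^{\mathrm T}$, which must itself have the prescribed structure. Under equal variances, for example, a change in one row of $L$ must be accompanied by changes of the same length in all other rows, and each of these adds to the missing information. We turn this observation into a bound on speed that is attained exactly, among pure regression schemes, for two natural structures (theorem 3). We also give an algorithm for every linear structure (theorem 1), and we prove an exponential gap between two kinds of fixed augmentation (theorems 2 and 4).

The closest earlier results concern exact representation. Drton and Yu (2010) showed that loadings supported on cliques generate all positive semidefinite matrices with given zeros only for chordal graphs. A theorem of Laurent *et al.* (2026) implies the same for arbitrary linear families of loadings (see Section 4.4). Saunderson *et al.* (2015) proved exponential lower bounds on the size of exact linear matrix inequalities for several convex bodies. None of these results bounds the speed of an algorithm, or the size needed to reach only the well-conditioned matrices.

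Section 2 defines the class of schemes and presents two new implementations. Section 3 states the limits on speed and size, with exact calculations in place of simulations. Section 4 contains the proofs, and Section 5 comments on their scope.

## 2. Linear implementations

### 2.1. The model and the class of schemes

Our model is

$$y_i=X_i^{\mathrm T}\beta+Z_i^{\mathrm T}b_i+e_i,\qquad b_i\sim N_q(0,T),\quad e_i\sim N(0,\sigma^2I),\qquad i=1,\ldots,m,\tag{2.1}$$

with all $b_i$ and $e_i$ independent. Throughout, $\beta$ and $\sigma^2>0$ are held fixed, $T$ is identifiable and $A=\sigma^{-2}\sum_iZ_iZ_i^{\mathrm T}$ is positive definite.

The matrix $T$ lies in a *structure* $\mathcal L$, that is, a linear space of symmetric matrices containing $I$. Any linear space containing a positive definite matrix takes this form after a linear transformation of $b_i$. We write $\Pi$ for the orthogonal projection onto $\mathcal L$, $|\cdot|$ for the Frobenius or Euclidean norm and $\|\cdot\|$ for the spectral norm. Three examples will recur.

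* *Equal variances*: $T_{11}=\ldots=T_{qq}$, with the covariances unrestricted and $q\geq2$.
* The *zero pattern* of a graph $G$: $T_{jk}=0$ whenever $j\neq k$ are not adjacent.
* *Two groups*: the zero pattern of the complete bipartite graph with $q/2$ vertices on each side. Effects are then uncorrelated within each group.

A *linear scheme* consists of an affine space $\mathcal M$ of $q\times r$ matrices and an affine space $\mathcal N$ of symmetric $r\times r$ matrices, for any finite $r$. The missing data are independent vectors $c_i$, with

$$b_i=Lc_i,\qquad c_i\sim N_r(0,\Sigma),\qquad L\in\mathcal M,\quad\Sigma^{-1}\in\mathcal N,\quad\Sigma>0.\tag{2.2}$$

We require $L\Sigma L^{\mathrm T}\in\mathcal L$ for all such $L$ and $\Sigma$, and we say that the scheme *reaches* these matrices. It is a *regression scheme* if $\mathcal N=\{I\}$.

The M-step splits into least squares for $L$ and a concave maximization over $\Sigma^{-1}$. The latter is explicit when $\mathcal N=I+\mathcal J$ for a linear space $\mathcal J$ closed under squaring (a quadratic subspace; Seely, 1971). Indeed, $\Sigma^{-1}$ and $\Sigma^{1/2}$ then belong to $I+\mathcal J$ whenever $\Sigma$ does. The likelihood equations therefore say that the new $\Sigma-I$ is the projection onto $\mathcal J$ of $m^{-1}\sum_iE(c_ic_i^{\mathrm T}\mid y_i)-I$.

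The standard algorithm and the Rubin–Szatrowski embeddings have a single matrix in $\mathcal M$. The $2^q$ alternatives of Meng and van Dyk, indexed by $a\in\{0,1\}^q$, have triangular $L$ and diagonal $\mathcal J$. PX-EM leaves both $L$ and $\Sigma$ unrestricted.

To define speed, fix $(L,\Sigma)$ with $L\Sigma L^{\mathrm T}=T>0$. A displacement $(\dot L,\dot\Sigma)$ tangent to the scheme changes $T$ to first order by

$$H=\dot L\Sigma L^{\mathrm T}+L\Sigma\dot L^{\mathrm T}+L\dot\Sigma L^{\mathrm T}.\tag{2.3}$$

The Fisher information of the augmented data in this direction is

$$\operatorname{tr}(A\dot L\Sigma\dot L^{\mathrm T})+\tfrac m2\operatorname{tr}\{(\Sigma^{-1}\dot\Sigma)^2\}.\tag{2.4}$$

Let $I_{\rm aug}(H)$ be the minimum of expression (2.4) subject to equation (2.3), or $\infty$ if no displacement gives $H$. With $W_i=(\sigma^2I+Z_i^{\mathrm T}TZ_i)^{-1}$, the *speed* is

$$s=\inf_{0\neq H\in\mathcal L}\frac{I_{\rm obs}(H)}{I_{\rm aug}(H)},\qquad I_{\rm obs}(H)=\tfrac12\sum_i\operatorname{tr}\{(Z_iW_iZ_i^{\mathrm T}H)^2\}.\tag{2.5}$$

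This is the smallest eigenvalue of the fraction of observed information of Dempster *et al.* (1977), in its large sample form. Redundant parameters cause no difficulty. At an interior maximum the score is orthogonal to $\mathcal L$, so the curvature of the map $(L,\Sigma)\mapsto T$ contributes nothing to the observed information. The slowest component of the error in $T$ is thus multiplied by $1-s$ at each iteration.

### 2.2. An implementation for every linear structure

Choose $q\times q$ matrices $K_1,\ldots,K_p$ and a number $\omega$ such that, for every symmetric $M$,

$$\Psi(M)=M+\sum_lK_lMK_l^{\mathrm T}\in\mathcal L,\qquad\operatorname{tr}\Psi(M)=\omega\operatorname{tr}M.\tag{2.6}$$

This is always possible. If $E_{jk}$ denotes a matrix unit, the matrices $E_{jk}-E_{kj}$, $j<k$, give

$$\Psi(M)=\operatorname{tr}(M)I,\qquad\omega=q.\tag{2.7}$$

For a zero pattern we can often do better. The Lovász (1979) number $\vartheta(G)$ is the least value of $\lambda_{\max}(\Theta)$ over symmetric $\Theta$ with $\Theta_{jk}=1$ whenever $j=k$ or $j$ and $k$ are not adjacent. For an optimal $\Theta$, write $\vartheta(G)I-\Theta=\sum_lw_lw_l^{\mathrm T}$ and put $K_l=\operatorname{diag}(w_l)$. Then $\Psi$ annihilates the entries at non-edges and multiplies the diagonal by $\vartheta(G)$, so $\omega=\vartheta(G)$. Maps of this kind, and their connection with $\vartheta$, occur in the index theory of operator systems (Araiza *et al.*, 2022).

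Given the current value $T^{(t)}=\Lambda\Lambda^{\mathrm T}$, with $\Lambda$ square, we use the regression scheme

$$b_i=(\Lambda+\Delta)c_{i0}+\sum_lK_l\Delta c_{il},\qquad\Delta\in\mathcal D=\{\Delta:\Lambda\Delta^{\mathrm T}+\Delta\Lambda^{\mathrm T}\in\mathcal L\},\tag{2.8}$$

where the $c_{il}$ are independent $N_q(0,I)$. The scheme is renewed at each iteration, as the framework of Meng and van Dyk (1997) permits.

At $\Delta=0$ the vectors $c_{il}$, $l\geq1$, are independent of the data, so the E-step involves only $c_{i0}$. With $r_i=y_i-X_i^{\mathrm T}\beta$ and $\hat c_i=\Lambda^{\mathrm T}Z_iW_ir_i$, it computes

$$\hat B_i=\hat c_i\hat c_i^{\mathrm T}+I-\Lambda^{\mathrm T}Z_iW_iZ_i^{\mathrm T}\Lambda,\qquad S=\tfrac12\sum_iZ_i(W_ir_ir_i^{\mathrm T}W_i-W_i)Z_i^{\mathrm T}.$$

Here $\hat B_i=E(c_{i0}c_{i0}^{\mathrm T}\mid y_i)>0$, and $S$ is the gradient of the log-likelihood with respect to $T$. The increase in the expected augmented data log-likelihood is

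$$2\operatorname{tr}(\Delta^{\mathrm T}S\Lambda)-\frac1{2\sigma^2}\sum_i\operatorname{tr}(\Delta^{\mathrm T}Z_iZ_i^{\mathrm T}\Delta\hat B_i)-\frac12\sum_l\operatorname{tr}(\Delta^{\mathrm T}K_l^{\mathrm T}AK_l\Delta).\tag{2.9}$$

The M-step maximizes this strictly concave quadratic over $\mathcal D$. This is a ridge regression with at most $q^2$ coefficients. We then set

$$T^{(t+1)}=T^{(t)}+\Lambda\Delta^{\mathrm T}+\Delta\Lambda^{\mathrm T}+\Psi(\Delta\Delta^{\mathrm T}).\tag{2.10}$$

For comparison, let $I^0_{\rm aug}$ be the augmented information of the regression scheme for unstructured $T$ in which $L$ is an unrestricted square matrix. It is no larger than that of the triangular scheme with $a=(1,\ldots,1)$.

**Theorem 1.** *For any structure, the iterates (2.10) are positive semidefinite members of $\mathcal L$, and the likelihood never decreases. Every positive definite limit point is a stationary point of the likelihood on $\mathcal L$. At every positive definite $T\in\mathcal L$,*

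$$I_{\rm aug}(H)\leq\omega\,\|A\|\,\|A^{-1}\|\,I^0_{\rm aug}(H)\qquad(H\in\mathcal L),$$

*with equality if $A$ is proportional to $I$.*

### 2.3. A variation with a fixed augmentation

Renewing the scheme is convenient but not necessary. A single hierarchical model suffices if it combines free loadings with an unstructured latent covariance matrix.

**Theorem 2.** *Every structure has a linear scheme, depending only on $\mathcal L$, with at most $q^2+1$ regression coefficients and $\Sigma=I\otimes\Sigma_0$, where $\Sigma_0$ is an unstructured covariance matrix of order $q^2+1$. The scheme reaches every positive definite $T\in\mathcal L$, at a parameter value with $s>0$.*

Both halves of the M-step are then explicit. We offer this as an existence result and make no claim that the scheme is fast.

## 3. Limits on speed and size

### 3.1. Speed in a balanced design

In this subsection $Z_iZ_i^{\mathrm T}=I$ and $\sigma^2=1$; any common multiple of $I$ reduces to this case by rescaling. At $T=\tau I$, let $D=\tau/(1+\tau)$ be the coefficient of determination for a single effect. Then $I_{\rm obs}(H)=m|H|^2/\{2(1+\tau)^2\}$.

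For unstructured $T$, the values of $I_{\rm aug}(H)/(m|H|^2)$ under the standard scheme, the unrestricted regression scheme and PX-EM are $1/(2\tau^2)$, $1/(4\tau)$ and $1/(4\tau+2\tau^2)$. Their speeds are therefore

$$D^2,\qquad2D(1-D),\qquad D(2-D).\tag{3.1}$$

The triangular scheme has speed $D(1-D)$ when $q\geq2$. None of these speeds depends on $q$. The first remains available under any structure if we accept a constrained, generally non-concave, M-step. Linear schemes behave differently.

**Theorem 3.** *Let $\rho=q/2$ for equal variances or two groups. For the zero pattern of a graph $G$, with average degree $\deg(G)$ and complement $\bar G$, we may take $\rho=\{1+\deg(G)\}/\vartheta(\bar G)$. In the balanced design, at any positive definite $T\in\mathcal L$ with largest and smallest eigenvalues $\lambda_1$ and $\lambda_q$, every linear scheme satisfies*

$$s\leq\frac{\lambda_1(2+\lambda_1)}{\rho(1+\lambda_q)^2},$$

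*and every regression scheme satisfies $s\leq2\lambda_1/\{\rho(1+\lambda_q)^2\}$.*

*At $T=\tau I$ these bounds are $D(2-D)/\rho$ and $2D(1-D)/\rho$. The second is attained, with $\rho=q/2$, for equal variances and for two groups.*

The scheme may have any size, and it may be chosen with knowledge of $T$. No search over working parameters within the class can therefore evade the bound.

By theorem 1, the algorithm of Section 2.2 has speed exactly $2D(1-D)/\omega$ at $T=\tau I$. For a uniformly random graph, $\deg(G)=\{1+o(1)\}q/2$, and both $\vartheta(G)$ and $\vartheta(\bar G)$ are at most $\{2+o(1)\}\sqrt q$, with probability tending to 1 (Juhász, 1982). This is the sense of 'almost every' below. Table 1 collects the comparisons.

**Table 1.** Factors by which structure slows the algorithm at $T=\tau I$

| Structure | Unavoidable factor $\rho$ | Factor $\omega$ in Section 2.2 |
|---|---|---|
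| None (complete graph) | $1$ | $1$ |
| Equal variances | $q/2$ | $q$ |
| Two groups | $q/2$ | $q/2$ |
| Almost every zero pattern | at least $\{1/4-o(1)\}\sqrt q$ | at most $\{2+o(1)\}\sqrt q$ |

Suppose that $D\leq2/3$, the range in which Meng and van Dyk found rescaling preferable for a single effect. Then $D(2-D)\leq4D(1-D)$. In every row of the table, the ridge algorithm is thus within an absolute constant factor of the fastest linear scheme. The first row also shows that PX-EM is exactly the fastest linear scheme for the unstructured model at $T=\tau I$.

### 3.2. The size of a one-stage scheme

Call a linear scheme *one-stage* if $\mathcal N=I+\mathcal J$, with $\mathcal J$ closed under squaring, and either $\mathcal M$ is a single matrix or $\mathcal J$ consists of diagonal matrices. Its *size* is $N=\dim\mathcal M+\dim\mathcal J$. This covers all regression schemes, the Rubin–Szatrowski embeddings, and the standard and $2^q$ alternative schemes of Meng and van Dyk. The next result does not involve the design.

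**Theorem 4.** *Let $0<\delta<1$ and $q\geq2$. Suppose that a one-stage scheme reaches $I+H$ for every $H\in\mathcal L$ with $\operatorname{tr}H=0$ and $\|H\|\leq\delta$. Put $\nu=1$ for equal variances and $\nu=\vartheta(\bar G)$ for a zero pattern. Then*

$$\log(N+1)\geq\frac{\delta^2(\dim\mathcal L-2)^2}{16\nu q^3}.\tag{3.2}$$

*In particular, $\log(N+1)$ is at least $\delta^2(q-4)/64$ for equal variances, $\delta^2q/512$ for two groups and $\{1-o(1)\}\delta^2\sqrt q/512$ for almost every zero pattern. For equal variances and $\delta\leq1/2$, size $2^{q-1}$ suffices.*

With $\delta=1/2$ the matrices to be reached have condition number at most 3. For equal variances the least size is then $\exp\{\Theta(q)\}$, whereas the scheme of theorem 2 reaches all positive definite matrices with $O(q^4)$ parameters. The constants in inequality (3.2) are small, so this bound is informative only for large $q$.

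## 4. Theoretical derivations

### 4.1. Derivation for the two implementations

*Proof of theorem 1.* The right-hand side of equation (2.10) is the covariance matrix of $b_i$ in scheme (2.8). It is therefore positive semidefinite, and it lies in $\mathcal L$ by condition (2.6). By the EM inequality, the log-likelihood increases by at least the maximum of expression (2.9), which is non-negative.

Suppose that a subsequence converges to $T^\infty>0$, and that $H=\Pi S(T^\infty)\neq0$. Along the subsequence, $\Lambda$ and $\Lambda^{-1}$ are bounded. The matrix $\Delta=\epsilon H\Lambda^{-\mathrm T}/2$ belongs to $\mathcal D$. For this choice, the linear term of expression (2.9) is $\epsilon\operatorname{tr}(HS)\to\epsilon|H|^2$, and the other terms are uniformly $O(\epsilon^2)$. Fixing a small $\epsilon$, we find infinitely many increases that are bounded away from 0. This is impossible, because the log-likelihood increases to its finite value at $T^\infty$.

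Finally, for $H\in\mathcal L$ both schemes minimize over the same set of matrices, namely those $\Delta$ with $\Lambda\Delta^{\mathrm T}+\Delta\Lambda^{\mathrm T}=H$. The respective values of expression (2.4) are $\operatorname{tr}\{A\Psi(\Delta\Delta^{\mathrm T})\}$ and $\operatorname{tr}(A\Delta\Delta^{\mathrm T})$, and

$$\operatorname{tr}\{A\Psi(\Delta\Delta^{\mathrm T})\}\leq\omega\|A\|\,|\Delta|^2\leq\omega\|A\|\,\|A^{-1}\|\operatorname{tr}(A\Delta\Delta^{\mathrm T}).$$

Both inequalities are equalities if $A\propto I$. ∎

*Proof of theorem 2.* Put $R(M)=(K_1M,\ldots,K_pM)$, using the matrices that give equation (2.7). Then $R(M)R(M)^{\mathrm T}=|M|^2I-MM^{\mathrm T}$. For $x=(\xi,U)$ and $z=(\eta,V)$ in $\mathbf R\times\mathbf R^{q\times q}$, define

$$M_\pm=\tfrac12(\xi V\pm\eta U),\qquad\Omega=\tfrac12(UV^{\mathrm T}+VU^{\mathrm T}),\qquad\Omega'=\Omega-\Pi\Omega,$$

$$F(x,z)=\big(M_+,\ R(M_-),\ (\xi\eta I-\Omega')/\sqrt2,\ R(\Omega')/\sqrt2\big).$$

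The matrix $F$ is bilinear in $(x,z)$. Since $M_+M_+^{\mathrm T}-M_-M_-^{\mathrm T}=\xi\eta\,\Omega$, multiplication gives

$$FF^{\mathrm T}=\xi\eta\,\Pi\Omega+\big(|M_-|^2+\tfrac12\xi^2\eta^2+\tfrac12|\Omega'|^2\big)I\in\mathcal L.\tag{4.1}$$

Write the $k$th column of $F$ as $L_k(x)z$, regarding $z$ as a vector. Take $b_i=\sum_kL_k(x)c_{ik}$, with the $c_{ik}$ independent $N_{q^2+1}(0,\Sigma_0)$. The covariance matrix of $b_i$ is

$$\Phi_x(\Sigma_0)=\sum_kL_k(x)\Sigma_0L_k(x)^{\mathrm T}.$$

This is linear in $\Sigma_0$, and it equals $FF^{\mathrm T}$ when $\Sigma_0=zz^{\mathrm T}$. Hence it always lies in $\mathcal L$, and we have a linear scheme.

Given a positive definite $T\in\mathcal L$, choose $\xi>0$ with $\xi^4<2\lambda_{\min}(T)$, and an invertible $U$ with $\xi^2UU^{\mathrm T}=T-\xi^4I/2$. At $z=x$ we have $M_-=\Omega'=0$, so equation (4.1) gives $T$. Its derivative with respect to $V$ at this point is

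$$\dot V\mapsto\tfrac12\xi^2\,\Pi(U\dot V^{\mathrm T}+\dot VU^{\mathrm T}),$$

which maps onto $\mathcal L$. By the implicit function theorem, the matrices $\Phi_x(zz^{\mathrm T})$ cover a neighbourhood of $T$ in $\mathcal L$.

For small $\epsilon>0$ there is therefore a $z$ with $\Phi_x(zz^{\mathrm T})=T-\epsilon\Phi_x(I)$. The positive definite matrix $\Sigma_0=zz^{\mathrm T}+\epsilon I$ then gives $T$. Also $\Phi_x$ maps onto $\mathcal L$, so $I_{\rm aug}$ is a finite quadratic form and $s>0$. ∎

### 4.2. Derivation of the bound on speed

We first record an inequality for the zero pattern of $G$. Let $M\in\mathcal L$ be positive semidefinite and let $\varepsilon\in\{-1,1\}^q$. A matrix $\Theta$ attaining $\vartheta(\bar G)$ equals 1 wherever $M$ can be non-zero. Consequently

$$\varepsilon^{\mathrm T}M\varepsilon=\operatorname{tr}\{\operatorname{diag}(\varepsilon)\,\Theta\operatorname{diag}(\varepsilon)M\}\leq\vartheta(\bar G)\operatorname{tr}M.\tag{4.2}$$

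*Proof of theorem 3.* Fix a linear scheme and a displacement $(\dot L,\dot\Sigma)$. Put

$$\Lambda=L\Sigma^{1/2},\qquad\Delta_1=\dot L\Sigma^{1/2},\qquad\Delta_2=\tfrac12L\dot\Sigma\Sigma^{-1/2}.$$

Equation (2.3) becomes $H=\sum_{k=1}^2(\Lambda\Delta_k^{\mathrm T}+\Delta_k\Lambda^{\mathrm T})$. The key fact is that

$$\Delta_1\Delta_1^{\mathrm T}\in\mathcal L,\qquad\Delta_2\Delta_2^{\mathrm T}\in\mathcal L.\tag{4.3}$$

The first matrix is the coefficient of $t^2$ in $(L+t\dot L)\Sigma(L+t\dot L)^{\mathrm T}$, which lies in $\mathcal L$ for all $t$. For the second, the line $\Sigma^{-1}-t\Sigma^{-1}\dot\Sigma\Sigma^{-1}$ lies in $\mathcal N$, and its inverse is

$$\Sigma(t)=\Sigma+t\dot\Sigma+t^2\dot\Sigma\Sigma^{-1}\dot\Sigma+O(t^3).$$

The coefficient of $t^2$ in $L\Sigma(t)L^{\mathrm T}$ is $4\Delta_2\Delta_2^{\mathrm T}$, which proves (4.3).

Let $J$ denote the value of expression (2.4). We have $A=mI$ and $\Delta_2=\frac12\Lambda\Sigma^{-1/2}\dot\Sigma\Sigma^{-1/2}$, with $\|\Lambda\|^2=\lambda_1$. Hence $J/m\geq|\Delta_1|^2+2|\Delta_2|^2/\lambda_1$. By the Cauchy–Schwarz inequality,

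$$(|\Delta_1|+|\Delta_2|)^2\leq(1+\lambda_1/2)J/m.\tag{4.4}$$

For a regression scheme $\Delta_2=0$, and the factor $1+\lambda_1/2$ can be replaced by 1.

Now take a symmetric $Y$ with $\Pi Y\neq0$ such that $P=Y^2$ is a projection, of rank $h$ say. Let $\gamma$ satisfy $\operatorname{tr}(PM)\leq\gamma\operatorname{tr}M$ for all positive semidefinite $M\in\mathcal L$. By (4.3), $|P\Delta_k|^2\leq\gamma|\Delta_k|^2$. Also $|Y\Lambda|^2=\operatorname{tr}(PT)\leq h\lambda_1$ and $PY=Y$. Any displacement that gives $H=\Pi Y$ therefore satisfies

$$|H|^2=\operatorname{tr}(YH)=2\sum_k\operatorname{tr}\{Y\Lambda(P\Delta_k)^{\mathrm T}\}\leq2(\gamma h\lambda_1)^{1/2}(|\Delta_1|+|\Delta_2|).$$

Combining this with inequality (4.4),

$$I_{\rm aug}(H)\geq\frac{m|H|^4}{2\gamma h\lambda_1(2+\lambda_1)}.$$

In the balanced design $Z_iW_iZ_i^{\mathrm T}=(I+T)^{-1}$, so $I_{\rm obs}(H)\leq m|H|^2/\{2(1+\lambda_q)^2\}$. Both bounds of the theorem follow, with

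$$\rho=|\Pi Y|^2/(\gamma h).$$

It remains to choose $Y$.

(a) For equal variances take $Y=E_{12}+E_{21}\in\mathcal L$. Then $|Y|^2=h=2$ and $\gamma=2/q$, so $\rho=q/2$.

(b) For two groups take $Y=uv^{\mathrm T}+vu^{\mathrm T}\in\mathcal L$, where $u$ and $v$ are the group indicators scaled to unit length. Both diagonal blocks of $M\in\mathcal L$ are diagonal matrices, so $u^{\mathrm T}Mu+v^{\mathrm T}Mv=2\operatorname{tr}(M)/q$. Again $\rho=q/2$.

(c) For a zero pattern take $Y=\mathbf 1\mathbf 1^{\mathrm T}/q$. Then $h=1$ and $|\Pi Y|^2=\{1+\deg(G)\}/q$, and inequality (4.2) allows $\gamma=\vartheta(\bar G)/q$.

We now show attainment at $T=\tau I$. For two groups, take $\Theta$ equal to 1 within groups and 0 between them. This shows that $\vartheta(G)\leq q/2$, and theorem 1 applies.

For equal variances, let $\Delta$ be symmetric with zero diagonal, and take

$$L=\big(\sqrt\tau(1+x)I+\Delta,\ C(\Delta)\big).$$

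Here row $j$ of $C(\Delta)$ lists the entries $\Delta_{kl}$ with $k<l$ and $k,l\neq j$, padded with zeros if necessary. Every row of $L$ has squared length $\tau(1+x)^2+|\Delta|^2/2$, so this is a regression scheme. At the origin, the displacement $(x,\Delta)$ gives $H=2\tau xI+2\sqrt\tau\Delta$, and

$$I_{\rm aug}(H)/m=q\tau x^2+\frac q2|\Delta|^2\leq\frac q2\,\frac{|H|^2}{4\tau}.$$

Its speed is thus at least $2D(1-D)/(q/2)$. ∎

### 4.3. Derivation of the bound on size

We begin by reducing to loadings that are linear in their parameters.

**Lemma 1.** *For any one-stage scheme of size $N$ there is a linear family $L(x)$, $x\in\mathbf R^d$, with $d\leq(N+1)^2$, such that $T(x)=L(x)L(x)^{\mathrm T}$ always lies in $\mathcal L$ and takes every value that the scheme reaches.*

*Proof.* If $\mathcal M=\{L\}$, use $L(x_0I+X)$ with $X\in\mathcal J$. By linearity $LML^{\mathrm T}\in\mathcal L$ for every $M$ in the span of $I$ and $\mathcal J$. This span contains $(x_0I+X)^2$, and it contains $\Sigma^{1/2}$ for every admissible $\Sigma$.

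If $\mathcal J$ is diagonal, it is spanned by disjoint co-ordinate projections $P_1,\ldots,P_k$. With $P_0=I-\sum_lP_l$, we have $\Sigma=P_0+\sum_ls_lP_l$, where the $s_l>0$ vary freely. Hence $LP_lL^{\mathrm T}\in\mathcal L$ for each $l\geq0$ and each $L\in\mathcal M$. By scaling and continuity, this extends to the linear span of $\mathcal M$. Use $(L_0P_0,\ldots,L_kP_k)$, with each $L_l$ ranging freely over that span. Then $d\leq(k+1)(\dim\mathcal M+1)$. ∎

After discarding the kernel of $x\mapsto L(x)$ and changing co-ordinates, we may assume that $|L(x)|=|x|$. Write row $j$ of $L(x)$ as $(C_jx)^{\mathrm T}$. Then

$$T_{jk}(x)=x^{\mathrm T}C_j^{\mathrm T}C_kx,\qquad\sum_jC_j^{\mathrm T}C_j=I_d,\qquad\operatorname{tr}T(x)=|x|^2.\tag{4.5}$$

The structure also controls the products taken in the opposite order.

**Lemma 2.** *With $\nu$ as in theorem 4, $\|\sum_jC_jC_j^{\mathrm T}\|\leq\nu$.*

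*Proof.* Under equal variances $C_j^{\mathrm T}C_j=I/q$ for each $j$, and the claim follows.

For a zero pattern, take a unit vector $w$ and signs $\varepsilon_j$, and put $x=\sum_j\varepsilon_jC_j^{\mathrm T}w$. By inequality (4.2),

$$|x|^2=w^{\mathrm T}\sum_j\varepsilon_jC_jx\leq\Big|\sum_j\varepsilon_jC_jx\Big|=\{\varepsilon^{\mathrm T}T(x)\varepsilon\}^{1/2}\leq\nu^{1/2}|x|.$$

Thus $|x|^2\leq\nu$. Averaging over all signs gives $\sum_j|C_j^{\mathrm T}w|^2\leq\nu$. ∎

We next compare Gaussian widths, a familiar method for proving that convex sets have no small approximations; see Fawzi (2021) for the polyhedral case. Two published inequalities are needed.

(i) For fixed symmetric $d\times d$ matrices $X_l$ and independent standard normal $g_l$, $E\lambda_{\max}(\sum_lg_lX_l)\leq(2\|\sum_lX_l^2\|\log d)^{1/2}$ (Tropp (2015), theorem 4.6.1).

(ii) A $q\times q$ matrix $\Xi$ of independent standard normal entries has $E\|\Xi\|\leq2\sqrt q$ (Davidson and Szarek (2001), theorem II.13).

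*Proof of theorem 4.* Put $X_{jk}=(C_j^{\mathrm T}C_k+C_k^{\mathrm T}C_j)/2$. Every square matrix $M$ satisfies $\{(M+M^{\mathrm T})/2\}^2\leq(MM^{\mathrm T}+M^{\mathrm T}M)/2$. By lemma 2 and equation (4.5),

$$\sum_{j,k}X_{jk}^2\leq\sum_jC_j^{\mathrm T}\Big(\sum_kC_kC_k^{\mathrm T}\Big)C_j\leq\nu I.$$

Inequality (i) now gives

$$E\max_{x\neq0}\frac{\operatorname{tr}\{\Xi T(x)\}}{\operatorname{tr}T(x)}=E\lambda_{\max}\Big(\sum_{j,k}\Xi_{jk}X_{jk}\Big)\leq(2\nu\log d)^{1/2}.\tag{4.6}$$

For a bound in the other direction, let $Y$ be the orthogonal projection of $\Xi$ onto the members of $\mathcal L$ with zero trace. This space has dimension $\dim\mathcal L-1\geq1$. By assumption $I+\delta Y/\|Y\|$ is one of the matrices $T(x)$, and its trace is $q$. Since $E\operatorname{tr}\Xi=0$, the left-hand side of inequality (4.6) is at least

$$\frac\delta qE\frac{|Y|^2}{\|Y\|}\geq\frac\delta q\,\frac{(E|Y|)^2}{E\|Y\|}\geq\frac{\delta(\dim\mathcal L-2)}{2q^{3/2}}.$$

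The first step is the Cauchy–Schwarz inequality. In the second, $\operatorname{var}|Y|\leq1$ by the Gaussian Poincaré inequality. Also $E\|Y\|\leq2\sqrt q$ by (ii) and Jensen's inequality, because $Y=E(\Xi\mid Y)$. Together with $d\leq(N+1)^2$, this proves inequality (3.2).

For equal variances, $\dim\mathcal L-2=(q-2)(q+1)/2$. For two groups, $\dim\mathcal L-2\geq q^2/4$. Moreover $\nu\leq2$, as we see from $\Theta=2I-ww^{\mathrm T}$, where $w$ is $1$ on one group and $-1$ on the other. For almost every graph, $\dim\mathcal L=\{1+o(1)\}q^2/4$ and $\nu\leq\{2+o(1)\}\sqrt q$. These give the three special cases.

The upper bound uses a device of Krivine (1979). Let $H$ have zero diagonal and $\|H\|\leq1/2$. The $k$th entrywise power of $H$ is a submatrix of its $k$th Kronecker power, so it has norm at most $2^{-k}$. The matrix with entries $\sin(\pi H_{jk}/2)$ consequently has norm at most $\sinh(\pi/4)<1$, and adding $I$ gives a correlation matrix.

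Let $\varepsilon$ be the vector of signs of a centred normal vector with this correlation matrix. The arcsine formula gives $E(\varepsilon\varepsilon^{\mathrm T})=I+H$. Thus $I+H$ is reached by the regression scheme with one column $x_\varepsilon\varepsilon$ for each of the $2^{q-1}$ pairs $\pm\varepsilon$. ∎

### 4.4. Exact representation

For some structures no one-stage scheme of any size reaches all the positive definite members of $\mathcal L$. Suppose that one did. The set of matrices $T(x)$ is closed by equation (4.5), so it would contain all the positive semidefinite members.

For a zero pattern, a symmetric partial matrix $Y$ specified on the diagonal and the edges would then have a positive semidefinite completion exactly when $\sum Y_{jk}C_j^{\mathrm T}C_k\geq0$. Laurent *et al.* (2026), corollary 4.10, proved that the completable partial correlation matrices can be described by a linear matrix inequality only if $G$ is chordal. For chordal $G$, a Choleski factor in a perfect elimination order provides a scheme (Drton and Yu (2010), remark 3.3).

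For Toeplitz matrices or equal variances with $q\geq3$, put $v(t)=(1,-2t,1,0,\ldots,0)^{\mathrm T}$. The determinant of the quadratic form $x\mapsto|L(x)^{\mathrm T}v(t)|^2$ is a polynomial in $t$. It vanishes at every $t=\cos\theta$, because the matrix with entries $\cos\{(j-k)\theta\}$ annihilates $v(t)$. It therefore vanishes at $t=2$ as well. This gives a non-zero positive semidefinite $T$ with equal variances and $T_{12}+T_{23}=4T_{22}$, which is impossible. Theorem 2 nevertheless applies to all these structures.

## 5. A concluding remark

Our bound on speed is local. It concerns a single Gaussian augmentation of the form (2.2) with a full M-step, in a balanced orthogonal design, and its sharpness is established at $T=\tau I$. It does not cover non-Gaussian augmentations, or algorithms that cycle through several conditional steps, such as that of Chafaï and Concordet (2009). Nor is the ridge algorithm best for every structure: for diagonal $T$ it has $\omega=q$, although no loss is necessary. For equal variances, two groups and almost every zero pattern, however, the loss that grows with $q$ cannot be removed by any choice of linear scheme. A faster algorithm for these models must leave the class, for instance by taking several conditional steps per iteration.

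## References

Anderson, T. W. (1973) Asymptotically efficient estimation of covariance matrices with linear structure. *Ann. Statist.*, **1**, 135–141.

Araiza, R., Griffin, C. and Sinclair, T. (2022) An index for inclusions of operator systems. *Preprint*.

Chafaï, D. and Concordet, D. (2009) A new method for the estimation of variance matrix with prescribed zeros in nonlinear mixed effects models. *Statist. Comput.*, **19**, 129–138.

Chaudhuri, S., Drton, M. and Richardson, T. S. (2007) Estimation of a covariance matrix with zeros. *Biometrika*, **94**, 199–216.

Davidson, K. R. and Szarek, S. J. (2001) Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, vol. I, pp. 317–366. Amsterdam: North-Holland.

Dembo, A., Mallows, C. L. and Shepp, L. A. (1989) Embedding nonnegative definite Toeplitz matrices in nonnegative definite circulant matrices, with application to covariance estimation. *IEEE Trans. Inform. Theory*, **35**, 1206–1212.

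Dempster, A. P., Laird, N. M. and Rubin, D. B. (1977) Maximum likelihood from incomplete data via the EM algorithm (with discussion). *J. R. Statist. Soc.* B, **39**, 1–38.

Drton, M. and Yu, J. (2010) On a parametrization of positive semidefinite matrices with zeros. *SIAM J. Matrix Anal. Appl.*, **31**, 2665–2680.

van Dyk, D. A. (2000) Fitting mixed-effects models using efficient EM-type algorithms. *J. Comput. Graph. Statist.*, **9**, 78–98.

Fawzi, H. (2021) On polyhedral approximations of the positive semidefinite cone. *Math. Oper. Res.*, **46**, 1479–1489.

Foulley, J. L. and Quaas, R. L. (1995) Heterogeneous variances in Gaussian linear mixed models. *Genet. Selectn Evoln*, **27**, 211–228.

Jennrich, R. I. and Schluchter, M. D. (1986) Unbalanced repeated-measures models with structured covariance matrices. *Biometrics*, **42**, 805–820.

Juhász, F. (1982) The asymptotic behaviour of Lovász' ϑ function for random graphs. *Combinatorica*, **2**, 153–155.

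Krivine, J.-L. (1979) Constantes de Grothendieck et fonctions de type positif sur les sphères. *Adv. Math.*, **31**, 16–30.

Laird, N. M. and Ware, J. H. (1982) Random-effects models for longitudinal data. *Biometrics*, **38**, 963–974.

Laurent, M., Mascarin, F. M. and Telen, S. (2026) The algebraic boundary of graph elliptopes. *Preprint arXiv:2605.02484*.

Liu, C., Rubin, D. B. and Wu, Y. N. (1998) Parameter expansion to accelerate EM: the PX-EM algorithm. *Biometrika*, **85**, 755–770.

Lovász, L. (1979) On the Shannon capacity of a graph. *IEEE Trans. Inform. Theory*, **25**, 1–7.

Meng, X.-L. and van Dyk, D. (1997) The EM algorithm—an old folk-song sung to a fast new tune (with discussion). *J. R. Statist. Soc.* B, **59**, 511–567.

——— (1998) Fast EM-type implementations for mixed effects models. *J. R. Statist. Soc.* B, **60**, 559–578.

Rubin, D. B. and Szatrowski, T. H. (1982) Finding maximum likelihood estimates of patterned covariance matrices by the EM algorithm. *Biometrika*, **69**, 657–660.

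Saunderson, J., Parrilo, P. A. and Willsky, A. S. (2015) Semidefinite descriptions of the convex hull of rotation matrices. *SIAM J. Optim.*, **25**, 1314–1343.

Seely, J. (1971) Quadratic subspaces and completeness. *Ann. Math. Statist.*, **42**, 710–721.

Tropp, J. A. (2015) An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.*, **8**, 1–230.
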